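\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Regret Proof for Multiplayer Zooming\\ under Information Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chang and Karthik gave two zooming algorithms for $M$ players who each act in $[0,1]^d$, one for hidden actions and one for private rewards. Their main result bounds the regret of both by $O\big(T^{\frac{Md+1}{Md+2}}(c\log T)^{\frac1{Md+2}}\big)$. We derive both bounds, with explicit constants, from one inequality: summed over all pulls, the $(Md+2)$-th powers of the gaps are $O(\log T)$. The inequality is a single comparison of volumes, and H\"older's inequality turns it into the regret bound. This carries a noiseless argument of Ozaki and Liu over to noisy zooming. The same inequality also gives the bound in terms of the zooming dimension.
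\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner picks an arm in each of $T$ rounds, sees a noisy reward, and tries to lose little against the best arm. In a Lipschitz bandit the arms form a continuum, and nearby arms have nearby means. A single player can work on a fixed grid \cite{K04}, or can use the zooming algorithm \cite{KSU08}, which adds arms only where the rewards look promising.

Chang and Karthik \cite{CK25} extended zooming to $M$ players who cannot communicate. Each controls $d$ coordinates of a joint arm, so the joint dimension is $D=Md$. In Problem A the players share a reward but cannot see each other's actions. In Problem B they see the actions but receive private rewards. The main result of \cite{CK25} is that the algorithms \texttt{mZoom-A} and \texttt{mZoom-B} achieve the single-player rate
\begin{equation}\label{eq:main}
R_T=O\Big(T^{\frac{D+1}{D+2}}(c\log T)^{\frac1{D+2}}\Big).
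\end{equation}

\paragraph{Our contribution}
We give a shorter proof of \eqref{eq:main} for both algorithms. Let $N_a$ be the number of pulls of an active arm $a$ and let $\Delta_a$ be its gap. The proof rests on the estimate
\[
\sum_a N_a\Delta_a^{D+2}\;\le\;
\underbrace{\max_a N_a\Delta_a^2}_{O(\log T)}\;\cdot\;
\underbrace{\sum_a\Delta_a^D}_{O(1)} .
\]
The first factor is bounded by the usual confidence argument. The second is bounded because balls around the active arms, with radii proportional to their gaps, are disjoint. H\"older's inequality then gives \eqref{eq:main}.

The existing proof sorts the arms into dyadic classes, bounds each class by a covering number, sums a geometric series, treats small gaps separately, and tunes the cutoff. Theorems \ref{thm:A} and \ref{thm:B} need none of these steps. For Problem B, one inequality both keeps the best arm from being eliminated and pays for the rounds spent signalling. We also account for the pulls that bring a new arm level with the others. Neither of these two costs is treated in \cite{CK25}.

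The theorems of \cite{CK25} leave the constant $c$ unspecified, and their proof takes it to be a covering multiplier of the instance. Our theorems give an explicit $c$. Corollary \ref{cor:zoom} gives the bound for the covering multiplier too, and allows the zooming dimension in place of $D$. Apart from H\"older's inequality, the only result we quote is the subgaussian tail bound.

\subsection{Related Works}

\paragraph{Lipschitz bandits}
Zooming is due to Kleinberg, Slivkins and Upfal \cite{KSU08}. The analysis in \cite{CK25} follows the textbook version \cite[Section 4.3]{S19}. From that analysis we keep the good event, the comparison with the arm that covers the optimum, and the separation of active arms. A fixed grid also attains the worst-case rate \cite{K04}, but that argument concerns a different algorithm and gives no instance-dependent $c$. Our treatment of new arms in Problem B uses the familiar fact that a point near a surviving arm has a small gap, as in \cite{FHW22}.

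The closest argument to ours is that of Ozaki and Liu \cite{OL26}. For the noiseless Piyavskii--Shubert algorithm, they place disjoint cubes of size proportional to the gaps around the queries, bound $\sum_t\Delta_t^D$ by volume, and apply H\"older's inequality. Credit for that device belongs to them. With noise, they study another algorithm and obtain the leading term by choosing a scale that balances two errors. What we add is that, for zooming, weighting by the pull counts and raising the power to $D+2$ makes the volume argument deliver the whole noisy rate. Volumes of gap-sized balls also appear, together with a sum over scales, in the integral bounds of \cite{BCG21,PP26}.

\paragraph{Multiplayer bandits}
Coordination through a common reward and a common tie-breaking rule comes from \cite{CJJ22}. Announcing an elimination by leaving an agreed schedule comes from \cite{CL23}. Parada, Zhao and Chang \cite{PZC26} study these information structures with an unknown Lipschitz constant, using uniform grids.

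\section{Preliminary}

The joint arms form the cube $X=[0,1]^D$, where $D=Md$, and the horizon is $T\ge2$. Playing $a\in X$ produces a fresh reward with mean $\mu_a\in[0,1]$ and $1$-subgaussian noise. For a known norm and a known $L>0$,
\[
|\mu_a-\mu_b|\le\rho(a,b):=L\|a-b\| .
\]
All balls and diameters refer to $\rho$. Let $\Lambda$ be the diameter of $X$; for the sup norm, $\Lambda=L$. Fix a best arm $a^*$, with mean $\mu^*$, and put $\Delta_a=\mu^*-\mu_a\le\min\{1,\Lambda\}$. If $a_t$ is the joint arm played in round $t$, the regret is
\[
R_T=\mathbb E\sum_{t=1}^T\Delta_{a_t}.
\]
The players fix a strategy in advance and exchange no messages afterwards.

\paragraph{Problem A} All players receive one common reward, and each sees only her own action.

\paragraph{Problem B} All players see the joint action, and each sees only her own independent copy of the reward.

\section{The multiplayer zooming algorithms}

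Both algorithms keep a growing set of \emph{active} arms, which at first contains only the center of $X$. For an active arm $a$, let $n_a$ be its current number of pulls. Let $\widehat\mu^i_a$ be player $i$'s average reward from those pulls, or $0$ if there are none. Put
\[
\epsilon(n)=\sqrt{\frac{6\log T}{n}},\qquad \epsilon(0)=\infty,\qquad
\epsilon_a=\epsilon(n_a),\qquad U^i_a=\widehat\mu^i_a+2\epsilon_a .
\]
The arm $a$ \emph{covers} the points $x$ with $\rho(a,x)\le\epsilon_a$.\footnote{This index and this radius are the ones used in the zooming proofs of \cite{CK25}. Elsewhere in that paper the bonus is written as $\epsilon_a$, and the norm radius $\epsilon_a/L$ is once printed as $L\epsilon_a$.}
The uncovered part of $X$ is relatively open, so if it is nonempty it contains a dyadic point. To \emph{activate an arm} is to add the first such point to the active set, ordering by coarsest grid and then lexicographically. Both algorithms stop after round $T$.

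\subsection{Problem A}

With a common reward we can drop the superscript $i$. Every step of Algorithm \ref{alg:A} is a deterministic function of the past rewards. By induction, all players hold the same statistics and select the same joint arm.

\begin{algorithm}[ht]
\caption{\texttt{mZoom-A} \cite{CK25}}\label{alg:A}
\For{$t=1,\dots,T$}{
If $X$ is not covered, activate an arm. (Its radius is infinite, so $X$ is now covered.)\;
Pull the active arm with the largest $U_a$, breaking ties lexicographically.\;
}
\end{algorithm}

\begin{theorem}\label{thm:A}
In Problem A, \texttt{mZoom-A} satisfies
\[
R_T\le18\,T^{\frac{D+1}{D+2}}\big(\Lambda^D\log T\big)^{\frac1{D+2}}+2M .
\]
\end{theorem}

This is \eqref{eq:main} with $c=\Lambda^D$. It is proved in Appendix \ref{app:A}.

\subsection{Problem B}

Here the players sweep repeatedly through a list of \emph{desired} arms, which at first contains only the center. A player vetoes an arm by declining to play her component of it. The active set, the list and the counts depend only on the observed joint actions, so all players agree on them.

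\begin{algorithm}[ht]
\caption{\texttt{mZoom-B} \cite{CK25}}\label{alg:B}
\For{sweep $n=0,1,2,\dots$}{
\For{each desired arm $a$ in order, including those appended during this sweep}{
\emph{Test} $a$ for one round. Player $i$ plays her component of $a$, unless $U^i_a<\widehat\mu^i_b-\epsilon_b$ for some active $b$, in which case she plays any other action.\;
\eIf{the joint action is not $a$}{
\emph{Eliminate} $a$ from the list. It stays active, and its radius is frozen.\;
}{
Record the round as a pull of $a$.\;
While $X$ is not covered: activate an arm, append it to the list, and pull it $n$ times.\;
}
}
}
\end{algorithm}

Algorithm \ref{alg:B} fixes some conventions in the pseudocode of \cite{CK25}. A new arm is brought level with the arms still waiting in the current sweep. A failed test, which we call a \emph{signalling round}, is not counted as a pull of any arm, and its reward is discarded. If the list becomes empty, play is arbitrary.

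By construction, whenever $a$ is tested in sweep $n$,
\begin{equation}\label{eq:sweep}
X\text{ is covered},\qquad n_a=n,\qquad n_b\ge n\ \text{ for every desired arm }b.
\end{equation}

\begin{theorem}\label{thm:B}
In Problem B, \texttt{mZoom-B} satisfies
\[
R_T\le36\,T^{\frac{D+1}{D+2}}\big(\Lambda^D\log T\big)^{\frac1{D+2}}+2M .
\]
\end{theorem}

Appendix \ref{app:B} contains the proof.

\subsection{Instance-dependent constants}

For $r>0$ let $X_r=\{a\in X:r\le\Delta_a<2r\}$. The two proofs also yield the following.

\begin{corollary}\label{cor:zoom}
Let $c>0$ and $z\ge0$. Suppose that for every $r>0$, the active arms in $X_r$ always lie in a union of at most $cr^{-z}$ sets of diameter at most $2r$. Then both algorithms satisfy
\[
R_T\le8\,T^{\frac{z+1}{z+2}}\big(36^{D+2}\,c\log T\big)^{\frac1{z+2}}+2M .
\]
\end{corollary}

The multiplier in \cite{CK25} is defined with sets of diameter $r/3$, so it meets this hypothesis. Taking $z=D$ gives \eqref{eq:main} for that multiplier, with leading constant $288$. See Appendix \ref{app:zoom} for the proof.

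\section{Conclusions}

The analysis uses two properties of zooming. An arm is pulled only while its gap is at most a constant times its radius, and an arm is activated only where no other arm covers it. Together they bound the $(D+2)$-th moment of the gaps, and hence the regret, in both Problem A and Problem B. We have not revisited the fixed-grid results of \cite{CK25}, which have the larger exponent $\frac{2D+1}{2D+2}$ and include the case of both asymmetries at once.

\appendix

\section{Lemmas for both problems}

Let $N_a$ be the final number of pulls of $a$, and let $W=\sum_aN_a\Delta_a$ be the total cost of the pulls. Sums over arms always run over active arms. Call a pull of $a$ \emph{safe} if $\Delta_a\le7\epsilon(m)$, where $m$ is the number of earlier pulls of $a$. A first pull is always safe.

\begin{lemma}\label{lem:moment}
Consider a run of either algorithm in which every pull is safe. If $S\subseteq X$ has diameter at most $s$ and all gaps in $S$ are at most $s$, then
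\begin{equation}\label{eq:moment}
\sum_{a\in S}N_a\Delta_a^{D+2}\le18^{D+2}s^D\log T .
\end{equation}
Consequently $W\le18\,T^{\frac{D+1}{D+2}}(\Lambda^D\log T)^{\frac1{D+2}}$.
\end{lemma}

\begin{proof}
If $N_a\ge1$, safety of the last pull of $a$ gives $(N_a-1)\Delta_a^2\le294\log T$. Since $\Delta_a^2\le1\le6\log T$, every active arm satisfies
\begin{equation}\label{eq:count}
N_a\Delta_a^2\le300\log T,\qquad\text{and so}\qquad\Delta_a\le8\epsilon(N_a).
\end{equation}
Suppose $b$ was activated after $a$. At that moment $a$ did not cover $b$, and radii only shrink, so $\rho(a,b)>\epsilon(N_a)\ge\Delta_a/8$. The Lipschitz condition gives
\[
\Delta_a+\Delta_b\le2\Delta_a+\rho(a,b)<17\rho(a,b).
\]
Hence the open balls in $\mathbb R^D$ with active centers $a$ and radii $\Delta_a/17$ are pairwise disjoint. Those centered in $S$ lie inside one ball of radius $s+s/17$. The volume of a ball is proportional to the $D$-th power of its radius, so
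\[
\sum_{a\in S}\Delta_a^D\le(18s)^D .
\]
Together with \eqref{eq:count} and $300\le18^2$, this proves \eqref{eq:moment}. For the last claim, take $S=X$ and $s=\Lambda$, and use $\sum_aN_a\le T$ in H\"older's inequality:
\[
W\le\Big(\sum_aN_a\Big)^{\frac{D+1}{D+2}}\Big(\sum_aN_a\Delta_a^{D+2}\Big)^{\frac1{D+2}}.\qedhere
\]
\end{proof}

Let $G$ be the event that $|\widehat\mu^i_a-\mu_a|\le\epsilon_a$ at all times, for all players $i$ and all active arms $a$.

\begin{lemma}\label{lem:good}
We have $\mathbb P(G^c)\le2M/T$. Hence $G^c$ contributes at most $2M$ to $R_T$.
\end{lemma}

\begin{proof}
An average of $n$ independent centered $1$-subgaussian variables exceeds $u$ in absolute value with probability at most $2e^{-nu^2/2}$ \cite[Corollary 5.5]{LS20}. For $u=\epsilon(n)$ this is $2T^{-3}$.

Number the pulled arms in order of first pull. Just before the first pull of the $k$-th arm, draw a list of $T$ rewards from it for each player (one shared list in Problem A), and reveal one entry per pull. This does not change the law of the run. Given the history before the draw, the arm is fixed and each list is i.i.d., so the tail bound applies to the first $n$ entries of player $i$'s list. Take a union bound over the at most $MT^2$ triples $(i,k,n)$.
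\end{proof}

On $G$, every player $i$ and active arm $a$ satisfy
\begin{equation}\label{eq:U}
\mu_a+\epsilon_a\le U^i_a\le\mu_a+3\epsilon_a .
\end{equation}
In particular, if an active arm $q$ covers $a^*$, then
\begin{equation}\label{eq:q}
\Delta_q\le\epsilon_q\qquad\text{and}\qquad U^i_q\ge\mu^* .
\end{equation}

\section{Regret analysis for \texttt{mZoom-A}}\label{app:A}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Work on $G$. When $a$ is selected, some active arm $q$ covers $a^*$. By \eqref{eq:U} and \eqref{eq:q},
\[
\mu_a+3\epsilon_a\ge U_a\ge U_q\ge\mu^* .
\]
So every pull is safe. Every round is a pull, so $\sum_t\Delta_{a_t}=W$. Apply Lemmas \ref{lem:moment} and \ref{lem:good}.
\end{proof}

\section{Regret analysis for \texttt{mZoom-B}}\label{app:B}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Work on $G$. If player $i$ vetoes $a$ because of $b$, then $\mu_a+\epsilon_a\le U^i_a<\widehat\mu^i_b-\epsilon_b\le\mu^*$. The count of $a$ never changes again, so
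\begin{equation}\label{eq:elim}
\Delta_a>\epsilon(N_a)\qquad\text{for every eliminated arm }a .
\end{equation}
Comparing with \eqref{eq:q}, an eliminated arm cannot cover $a^*$. In particular, the list never becomes empty.

\emph{Every pull is safe.} Sweep $0$ contains only first pulls. Suppose $a$ passes its test in sweep $n\ge1$, and let $q$ cover $a^*$ at that test. Then $q$ is desired, so $\epsilon_q\le\epsilon_a=\epsilon(n)$ by \eqref{eq:sweep}. For any player $i$,
\[
\mu_a+3\epsilon(n)\ge U^i_a\ge\widehat\mu^i_q-\epsilon_q=U^i_q-3\epsilon_q\ge\mu^*-3\epsilon(n).
\]
Thus $\Delta_a\le6\epsilon(n)$, and this pull is safe. Before the pull $X$ was covered, and the pull shrinks only the ball of $a$. So every arm $b$ activated in the ensuing loop has $\rho(a,b)\le\epsilon(n)$, and hence $\Delta_b\le7\epsilon(n)$. Its $n$ initial pulls are therefore safe too.

\emph{Signalling at most doubles the cost.} Each signalling round costs at most $1$ and eliminates a different arm $a$. By \eqref{eq:elim}, that arm has $N_a\ge1$ and $N_a\Delta_a>\sqrt{6N_a\log T}>1$. Hence $\sum_t\Delta_{a_t}\le2W$. Apply Lemmas \ref{lem:moment} and \ref{lem:good}.
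\end{proof}

\section{Regret analysis with instance-dependent constants}\label{app:zoom}

The hypothesis of Corollary \ref{cor:zoom} is stated scale by scale. We use the sum over scales of \cite{KSU08} in integral form.

\begin{proof}[Proof of Corollary \ref{cor:zoom}]
On $G$, both algorithms make only safe pulls and have $\sum_t\Delta_{a_t}\le2W$. By \eqref{eq:moment} with $s=2r$, a subset of $X_r$ of diameter at most $2r$ receives at most $36^{D+2}r^{-2}\log T$ pulls. So $X_r$ receives at most $Hr^{-z-2}$ pulls, where $H=36^{D+2}c\log T$. An arm $a$ lies in $X_r$ exactly when $r\in(\Delta_a/2,\Delta_a]$. Therefore
\[
W=2\int_0^\infty\sum_{a\in X_r}N_a\,dr
\le2\int_0^\infty\min\{T,Hr^{-z-2}\}\,dr
=2\,\frac{z+2}{z+1}\,T^{\frac{z+1}{z+2}}H^{\frac1{z+2}} .
\]
Since $\frac{z+2}{z+1}\le2$, Lemma \ref{lem:good} completes the proof.
\end{proof}

\end{document}
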